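# Minimum Support Topic Modeling: What LDA Recovers from Long, Sparse Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which topics the Latent Dirichlet Allocation (LDA) posterior recovers from long documents that each use only some of the topics. The number of topics is known, the vocabulary is fixed, and the Dirichlet prior is symmetric with parameter $\alpha<1$. The true topics and the nonzero topic proportions are drawn from an arbitrary density.

For a fixed corpus of full rank, all topics are recovered as the document length $N$ grows if and only if the following holds: for every topic $k$ and every set $J$ of other topics, at least $|J|/(1-\alpha)$ documents omit $k$ and use a topic in $J$. More precisely, each topic is recovered at rate $N^{-1/2}$, recovered more slowly than every power of $N$, or not recovered. Only $\alpha$ and the zero pattern of the proportions decide which. No separability or sufficiently scattered assumption is needed, because to leading order the LDA likelihood minimizes the number of nonzero proportions rather than the volume of the topic simplex.

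For independent, identically distributed documents whose nonzero proportions have finite entropy, the rate $N^{-1/2}$ persists as the corpus grows at any speed, provided that no topic occurs only together with another. Without this proviso, we give three-topic examples in which minimum volume identifies the topics but the LDA posterior is inconsistent.

## 1 Introduction

Latent Dirichlet Allocation, due to Blei et al. (2003) and Pritchard et al. (2000), describes each document as a point of the simplex spanned by $K$ topics. It is commonly fitted with a Dirichlet parameter $\alpha<1$, because a document is expected to use only a few topics. Yet a Dirichlet vector has no zero coordinates. The model is therefore misspecified for the very documents that motivate this choice.

Most likelihood theory for LDA assumes a correctly specified model and a growing number $M$ of documents. This includes the posterior contraction results of Nguyen (2015), Tang et al. (2014) and Do et al. (2025), and the rates of Wang (2019) and Nguyen and Ho (2026). For a fixed number of documents, Hayashi (2021) found the asymptotic marginal likelihood under priors with positive bounded density.

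A second line of work is geometric. Building on hyperspectral unmixing (Bioucas-Dias, 2009; Nascimento and Bioucas-Dias, 2012), Jang and Hero (2019) argued that maximizing the LDA likelihood amounts asymptotically to minimizing the volume of the topic simplex. They motivated their assumptions by the presence of documents on the faces of this simplex, and asked how the estimation error depends on $M$ and $N$. For the uniform prior $\alpha=1$, the link to volume was developed by Wu et al. (2022) and Chen et al. (2023). The latter proved the error bound $\sqrt{\log(M\vee N)/N}$ for the maximum likelihood estimator when the proportions are sufficiently scattered. These results do not describe LDA with $\alpha<1$ when documents lie on faces.

In matrix factorization, identifiability is usually derived from separability (Arora et al., 2013) or the sufficiently scattered condition (Huang et al., 2016). Zeros alone can also identify a factorization, as shown with special-purpose algorithms by Spielman et al. (2012), Ge and Zou (2015), and Abdolali and Gillis (2021). The condition closest to ours is the graph expansion condition of Anandkumar et al. (2013). Our question is what the ordinary LDA posterior, the target of Gibbs sampling, does with these zeros.

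### 1.1 Contribution

We first show that for $\alpha<1$, a fixed corpus of full rank and topics with positive entries, maximum likelihood in LDA converges to the sparsest exact factorizations (Proposition 2.1). Our main result, Theorem 3.1, concerns the posterior under the model of Section 1.2. For every fixed zero pattern of full rank, it decides topic by topic whether the posterior is consistent as $N\to\infty$. Theorem 3.2 gives the rate $N^{-1/2}$ for a growing i.i.d. corpus with finite entropy and no nested topics. This rate has no logarithmic factor and needs neither scatteredness nor any relation between $M$ and $N$. Section 4 shows that LDA and volume minimization can each succeed where the other fails.

Several ideas are borrowed. Weighing a Dirichlet exponent against a dimension is familiar from Watanabe (2009) and Rousseau and Mengersen (2011). Wipf and Rao (2004) showed that a marginal likelihood can select sparsest solutions in linear regression. Lemma 3.2 uses a weighted form of the decomposition of Dulmage and Mendelsohn (1958) and the extension of set functions studied by Lovász (1983).

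### 1.2 Notation

Fix $V\ge K\ge2$ and $\alpha\in(0,1]$, and write
$$d=K-1,\qquad \tau=1-\alpha,\qquad \sigma=N^{-1/2},\qquad L=\tfrac12\log N .$$
Let $\mathbb D^{n\times p}$ be the set of row-stochastic $n\times p$ matrices. Let $\Delta=\mathbb D^{1\times K}$, and let $\Delta_S$ be its face supported on $S\subset[K]$. Norms are Euclidean or Frobenius. The corpus is generated as follows.

1. Fix nonempty supports $S_1,\dots,S_M\subset[K]$.
2. Draw $(\theta_1,\dots,\theta_M,\beta^*)$ from any density $g$ with respect to the uniform probability law on $\Delta_{S_1}\times\dots\times\Delta_{S_M}\times\mathbb D^{K\times V}$. Let $\Theta$ have rows $\theta_i$.
3. Draw the $N$ words of document $w^{(i)}$ independently from $p_i=\theta_i\beta^*$.

The analyst sees only the words and fits LDA with $K$ topics. Let $\pi$ be the $\mathrm{Dir}(\alpha,\dots,\alpha)$ density, and let $P_q(w)=\prod_n q_{w_n}$. Up to a factor free of $\beta$, the LDA likelihood is
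$$\Lambda(\beta)=\prod_{i=1}^M\int_\Delta \frac{P_{u\beta}(w^{(i)})}{P_{p_i}(w^{(i)})}\,\pi(u)\,du .$$

The posterior is $\Pi(d\beta)\propto\Lambda(\beta)\varpi(\beta)\,d\beta$. The prior density $\varpi$ is assumed positive and continuous in the interior of $\mathbb D^{K\times V}$, which allows every Dirichlet prior on the topics. The error for topic $j$ is
$$\varepsilon_j(\beta)=\min_l\|\beta_l-\beta_j^*\| .$$
Topic $j$ is *recovered* if $\Pi(\varepsilon_j\ge r)\to0$ in probability for every $r>0$. Both $\Lambda$ and the errors are invariant under permutations of the rows of $\beta$, so we may symmetrize $\varpi$ and assume that it is invariant too.

## 2 Proposed Approach

Like Jang and Hero (2019), we work with the inverse of a projected topic matrix. Let $R$ be the $V\times K$ zero-one matrix that keeps the first $K-1$ words and merges all the others. We suppose that, for some $\kappa\in(0,1)$,
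$$\min_{k,v}\beta^*_{kv}\ge\kappa,\qquad |\det(\beta^*R)|\ge\kappa,\qquad \Theta^T\Theta\succeq\kappa MI. \tag{1}$$
Unless stated otherwise, constants $c,C>0$ depend only on $K,V,\alpha,\varpi,\kappa$, and $N$ exceeds such a constant.

For $\beta\in\mathbb D^{K\times V}$, put $B=\beta R(\beta^*R)^{-1}$ and $D=\beta-B\beta^*$. Then
$$\beta=B\beta^*+D,\qquad B\mathbf 1=\mathbf 1,\qquad DR=0 .$$
This is an affine change of coordinates with $d\beta\asymp dB\,dD$. The matrices $B$ and $D$ are bounded, and $D$ lies in a space of dimension $K(V-K)$ that does not depend on $\beta^*$. Since $(u\beta-\theta\beta^*)R=(uB-\theta)\beta^*R$,
$$\|u\beta-\theta\beta^*\|\asymp\|uB-\theta\|+\|uD\| . \tag{2}$$

Call $\beta$ *regular* if the smallest singular value of $B$ is at least $\sqrt\kappa/2$. In that case let $A=B^{-1}$, with columns $a_1,\dots,a_K$. When $D=0$, the rows of $\Theta A$ are the coordinates of the documents with respect to $\beta$.

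### 2.1 Topic Estimation

Let $\hat p_i$ be the word frequency vector of document $i$, and define
$$T_i=N\,\mathrm{KL}(\hat p_i\|p_i),\qquad \Xi=\exp\Big(C\sum_i(1+T_i)\Big),\qquad \omega(a)=\prod_{i=1}^M(|\theta_ia|+\sigma)^{-\tau}.$$
Each $T_i$ is at most Pearson's chi-square statistic. Its second moment is therefore bounded in terms of $V$ and $\min_v p_{iv}$, and $\Xi=e^{O_P(M)}$.

**Lemma 2.1.** *Assume (1).*

*(a) Every $\beta$ satisfies*
$$\Lambda(\beta)\le\Xi\exp\Big(-\frac N4\sum_i\operatorname{dist}(p_i,\operatorname{conv}\beta)^2\Big).$$
*If $\beta$ is not regular, the sum is at least $cM$.*

*(b) If $\beta$ is regular, then $\Lambda(\beta)\le\Xi\,\sigma^{Md}e^{-cMN\|D\|^2}\prod_k\omega(a_k)$.*

*(c) If $\beta$ is regular, $\Theta A\ge0$ and $\|D\|\le\sigma$, then $\Lambda(\beta)\ge\Xi^{-1}\sigma^{Md}\prod_k\omega(a_k)$.*

In words, the likelihood of a long document behaves like the Dirichlet density with its singularities cut off at the noise level $\sigma$.

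*Proof.* Drop the document index. We have $\log(P_q/P_p)=T-N\,\mathrm{KL}(\hat p\|q)$. Pinsker's inequality and $\|p-q\|^2\le2\|\hat p-q\|^2+2\|\hat p-p\|^2$ give
$$\log(P_q/P_p)\le 2T-\tfrac N4\|q-p\|^2 . \tag{3}$$
If $\|q-p\|\le C\sigma$, then $y_v=q_v/p_v-1=O(\sigma)$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and Pinsker's inequality again, we get
$$\log(P_q/P_p)\ge N\sum_v(\hat p_v-p_v)y_v-C\ge-C(1+T). \tag{4}$$

(a) The first claim follows from (3). If $\beta$ is not regular, take a unit vector $v$ with $\|Bv\|\le\sqrt\kappa/2$. For all $u\in\Delta$,
$$\|uB-\theta_i\|^2\ge\tfrac12(\theta_iv)^2-\tfrac\kappa4 .$$
Sum over $i$ and use (1) and (2).

(b) Let $\bar u=\theta A$. By (2),
$$\|u\beta-p\|^2\ge c\|u-\bar u\|^2+c\|\bar uD\|^2 .$$
Since $\tau<1$, rescaling by $\sigma$ shows that
$$\int_{\mathbb R}e^{-cN(s-y)^2}|s|^{-\tau}ds\le C\sigma(|y|+\sigma)^{-\tau}.$$
Cover $\Delta$ by the sets $\{u_l\ge1/K\}$, and on each of them integrate over the other $d$ coordinates. As $\bar u$ is bounded, this gives
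$$\int_\Delta e^{-cN\|u-\bar u\|^2}\pi(u)\,du\le C\sigma^d\prod_k(|\bar u_k|+\sigma)^{-\tau}.$$
Apply (3), multiply over documents, and use $\sum_i\|\theta_iAD\|^2\ge cM\|D\|^2$.

(c) Restrict the integral to $u\in(1-\sigma)\bar u+\sigma\Delta$. This set has volume $c\sigma^d$, and on it $u_k\le\bar u_k+\sigma$ and $\|u\beta-p\|\le C\sigma$. Apply (4). $\square$

Call $\beta$ an *exact factorization* if $\Theta\beta^*=U\beta$ for some $U\in\mathbb D^{M\times K}$. Let $\|U\|_0$ be the number of nonzero entries of $U$.

**Proposition 2.1.** *Let $\alpha<1$. Fix any $\Theta$ and $\beta^*$ of rank $K$, with all entries of $\beta^*$ positive. As $N\to\infty$, every exact factorization satisfies*
$$\log\Lambda(\beta)=-\tfrac12\big[M(K\alpha-1)+(1-\alpha)\|U\|_0\big]\log N+O_P(1). \tag{5}$$
*Every maximizer of $\Lambda$ converges in probability to the set of exact factorizations that minimize $\|U\|_0$.*

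*Proof.* Some $K-1$ columns of $\beta^*$, together with $\mathbf 1$, form a basis. After reordering the words, (1) therefore holds for some $\kappa$. An exact factorization is regular by Lemma 2.1(a), and it has $D=0$ and $U=\Theta A$ by (2). Parts (b) and (c) now give (5).

Suppose that $\beta_0$ is not a sparsest factorization. If it is not exact, (a) bounds $\Lambda$ by an exponentially small quantity on a neighborhood of $\beta_0$. If it is exact, the nonzero entries of $\Theta A$ stay away from zero on a neighborhood. On that neighborhood, (a) and (b) bound $\Lambda$ by $O_P(\sigma^\tau)$ times its value at a sparsest factorization. Finitely many such neighborhoods cover any compact set disjoint from the sparsest factorizations. $\square$

**Geometric interpretation.** For $\alpha<1$, each incidence between a document and a facet adds $\frac\tau2\log N$ to the log likelihood. The volume of the simplex enters only the bounded term of (5).

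## 3 Minimum Support Topic Modeling

The posterior must also pay for placing a facet through the documents. Each document on the facet earns a factor $N^{\tau/2}$, while each degree of freedom that is pinned down costs a factor $N^{-1/2}$. The following set function records this balance. For $k\in[K]$ and $J\subset[K]\setminus\{k\}$, let
$$\mathcal N_k(J)=\{i:\ k\notin S_i,\ S_i\cap J\ne\emptyset\},\qquad h_k(J)=(1-\alpha)\,|\mathcal N_k(J)|-|J| .$$
The function $h_k$ is submodular, so its minimizers are closed under union and intersection. Let $J_k^-$ be the smallest minimizer and $J_k^+$ the largest. Either may be empty.

For $z=(z_j)_{j\ne k}\in[0,\infty)^d$, also define
$$f_k(z)=\tau\sum_{i:\,k\notin S_i}\max_{j\in S_i}z_j-\sum_{j\ne k}z_j,\qquad \mu_k(dz)=e^{-f_k(z)}dz .$$

### 3.1 Identifiability

For regular $\beta$, the matrix $A$ is bounded and $|\det A|\ge c$. Some term in the expansion of the determinant is therefore bounded away from zero. After permuting the rows of $\beta$, we have $\min_k|A_{kk}|\ge c_1$ for a constant $c_1\le1/2$. Call a regular $\beta$ with this property *aligned*. A permutation-invariant set of regular matrices has at most $K!$ times the posterior mass of its aligned part.

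For aligned $\beta$ and $j\ne k$, put
$$x_{jk}=A_{jk}/A_{kk},\qquad z_{jk}=\log(1+|x_{jk}|/\sigma).$$
By (2), $\|\beta_l-\beta^*_j\|\asymp\|e_l-e_jA\|+\|e_lD\|$, where $e_l$ is a coordinate vector. For $l\ne j$ this is at least $c|A_{jj}|$. Using $A\mathbf 1=\mathbf 1$ for $l=j$, we obtain
$$c\max_{k\ne j}|x_{jk}|\ \le\ \varepsilon_j(\beta)\ \le\ C\Big(\max_{k\ne j}|x_{jk}|+\|D\|\Big). \tag{6}$$

We write $X\lesssim Y$ if $X\le e^{O_P(M)}Y$ on the event (1), uniformly in $N$. For fixed $M$, the factor is simply $O_P(1)$. Let $n_k$ be the number of documents that omit $k$, and let
$$\nu=Md+K(V-1)-\tau\sum_kn_k .$$

**Lemma 3.1.** *Suppose that $\log_+g(\Theta,\beta^*)=O_P(M)$, which is automatic for fixed $M$. For Borel sets $Z_k\subset[0,\infty)^d$ and $t\ge0$, let $\mathcal E(Z,t)$ be the set of aligned $\beta$ such that $\|D\|\ge t\sigma$ and $(z_{jk})_{j\ne k}\in Z_k$ for all $k$. There is a constant $C_0$ such that, with $Q^\pm=[0,L\pm C_0]^d$,*
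$$\int_{\mathcal E(Z,t)}\Lambda\,\varpi\,d\beta\ \lesssim\ \sigma^\nu e^{-cMt^2}\prod_k\mu_k(Z_k\cap Q^+), \tag{7}$$
$$\int_{\mathcal E(Z,0)}\Lambda\,\varpi\,d\beta\ \gtrsim\ \sigma^\nu\prod_k\mu_k(Z_k\cap Q^-). \tag{8}$$
*The sets $Z_k$ and the number $t$ may depend on $N$ and the supports. Moreover,*
$$\Pi(\beta\text{ is not regular})\lesssim N^{CM}e^{-cMN}. \tag{9}$$

Thus the facets behave as if they were independent, with laws proportional to $\mu_k$. The upper bound must control accidental cancellations in $\theta_ia_k$ and the singularities of $\varpi$. We handle both by averaging over the truth.

*Proof.* Let $X$ have unit diagonal and off-diagonal entries $x_{jk}$, and let $X_k$ be its $k$th column. Then $A=X\operatorname{diag}(X^{-1}\mathbf 1)$. On aligned matrices, the map $B\mapsto X$ and its inverse have bounded derivatives. Hence $d\beta\asymp dx\,dD$. Also, $\omega(a_k)$ and $\omega(X_k)$ agree up to a factor $C^M$. The entries $x_{jk}$ are bounded, so every $z_{jk}$ is at most $L+C_0$ if $C_0$ is large.

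*Upper bound.* By Lemma 2.1(b), the left side of (7) is at most $C^M\Xi\,\sigma^{Md}\,Y$, where
$$Y=\iint\varpi(B\beta^*+D)\,e^{-cMN\|D\|^2}\prod_k\omega(X_k)\,dx\,dD .$$
Here $\varpi$ is extended by zero. The domain is given by $\|A\|,\|B\|\le C$, $\min_k|A_{kk}|\ge c_1$, and the conditions on $z$ and $D$. It does not depend on $(\Theta,\beta^*)$.

For the moment, let $(\Theta,\beta^*)$ have the uniform law. The map $\beta^*\mapsto B\beta^*+D$ has Jacobian $|\det B|^{V-1}\ge c$, and $\varpi$ integrates to one. Averaging over $\beta^*$ and then integrating over $D$ gives
$$\mathbb E_{\beta^*}Y\le C\sigma^{K(V-K)}e^{-cMt^2}\prod_kH_k(\Theta),$$
where $H_k$ is the integral of $\omega(X_k)$ over all columns with $(z_{jk})_{j\ne k}\in Z_k\cap Q^+$.

If $\theta$ is uniform on $\Delta_S$ and $a$ does not vanish on $S$, then
$$\mathbb P\Big(|\theta a|\le s\max_{j\in S}|a_j|\Big)\le Cs .$$
Indeed, an affine function with supremum norm one on $\Delta_S$ either has gradient at least $c$, or has absolute value at least $1/2$ throughout. Since $\tau<1$, it follows that for every $a$,
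$$\mathbb E(|\theta a|+\sigma)^{-\tau}\le C\Big(\max_{j\in S}|a_j|+\sigma\Big)^{-\tau}.$$
The rows of $\Theta$ are independent under the uniform law, so
$$\mathbb E_\Theta\,\omega(X_k)\le C^M\prod_{i:\,k\notin S_i}\Big(\max_{j\in S_i}|x_{jk}|+\sigma\Big)^{-\tau}. \tag{10}$$
In each orthant, substitute $|x_{jk}|+\sigma=\sigma e^{z_{jk}}$. The product in (10), multiplied by $\prod_jdx_{jk}$, becomes exactly $\sigma^{d-\tau n_k}\mu_k(dz)$. Therefore
$$\mathbb E_\Theta H_k\le C^M\sigma^{d-\tau n_k}\mu_k(Z_k\cap Q^+).$$
By the inequalities of Jensen and Hölder,
$$\big(\mathbb E_{\rm unif}Y^{1/K}\big)^K\le C\sigma^{K(V-K)}e^{-cMt^2}\prod_k\mathbb E_\Theta H_k .$$
Under the actual law, $\mathbb E[Y^{1/K}/g]\le\mathbb E_{\rm unif}Y^{1/K}$. Markov's inequality and the assumption on $g$ now give (7).

*Lower bound.* Restrict to $x_{jk}\ge0$, $(z_{jk})_{j\ne k}\in Z_k\cap Q^-$ and $\|D\|\le\sigma$. Then $x_{jk}\le e^{-C_0}$. For large $C_0$, the matrix $A$ is nonnegative and close to $I$. Thus $\beta$ is aligned, its entries are at least $\kappa/2$, and $\varpi(\beta)\ge c$. Moreover, $\omega(X_k)$ is at least $c^M$ times the product in (10). Lemma 2.1(c) and the same substitution give (8).

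Finally, $f_k\le M$ on $[0,1]^d$ and $\nu\le CM$. So (8) gives $\int\Lambda\,\varpi\,d\beta\gtrsim N^{-CM}$, and Lemma 2.1(a) yields (9). $\square$

It remains to find where each $\mu_k$ puts its mass.

**Lemma 3.2.** *Fix the supports and $k$, and let $\Phi_k=\mu_k(Q^-)$. The following hold for large $L$ and all $t\ge0$, with constants that may depend on the supports.*

*(a) $\mu_k(Q^+)\le C\Phi_k$.*

*(b) If $j\notin J_k^+$ and $j\neq k$, then $\mu_k(Q^+\cap\{z_j\ge t\})\le Ce^{-ct}\Phi_k$.*

*(c) If $j\in J_k^+\setminus J_k^-$, then*
$$\mu_k(Q^+\cap\{z_j\ge L-t\})\le C\,\frac{1+t}{L}\,\Phi_k .$$
*Moreover, for each fixed $\eta\in(0,1/2]$ and large $L$,*
$$\mu_k(Q^-\cap\{z_j\ge(1-\eta)L\})\ge c\,\eta^d\,\Phi_k .$$

*(d) If $j\in J_k^-$, then $\mu_k(Q^+\cap\{z_j\le L-t\})\le Ce^{-ct}\Phi_k$.*

*Proof.* Drop the index $k$. Put $m=\min h$ and $L_\pm=L\pm C_0$. Split the coordinates into three blocks: $I_1=J^-$, $I_2=J^+\setminus J^-$, and the remainder $I_3$. Assign each document that omits $k$ to the first block that its support meets. For $b=1,2,3$, let
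$$F_b(z)=\tau\sum_{i\text{ assigned to }b}\ \max_{j\in S_i\cap I_b}z_j-\sum_{j\in I_b}z_j .$$
Then
$$f\ge F_1+F_2+F_3, \tag{11}$$
with equality when every coordinate in an earlier block is at least every coordinate in a later block.

Integrating over level sets gives
$$F_b(z)=\int_0^\infty h^{(b)}(\{j\in I_b:z_j>l\})\,dl,$$
where
$$h^{(1)}(J)=h(J),\qquad h^{(2)}(J)=h(J\cup J^-)-m,\qquad h^{(3)}(J)=h(J\cup J^+)-m .$$
We draw one conclusion for each block. An empty block contributes a factor one to all integrals below.

- No proper subset of $J^-$ minimizes $h$. Hence $F_1(z)-mL_+\asymp\max_{j\in I_1}(L_+-z_j)$ on $[0,L_+]^{I_1}$.
- No proper superset of $J^+$ minimizes $h$. Hence $F_3(z)\asymp\max_{j\in I_3}z_j$.
- The function $F_2$ is nonnegative and positively homogeneous. Since $h^{(2)}(I_2)=0$, it is unchanged when a constant is added to all its coordinates.

Define
$$\Psi(l)=\int_{[0,l]^{I_2}}e^{-F_2(z)}dz=l^{|I_2|}\int_{[0,1]^{I_2}}e^{-lF_2(z)}dz .$$
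The second expression shows that
$$\Psi(l')\ge(l'/l)^d\,\Psi(l)\qquad\text{for }0<l'\le l. \tag{12}$$

Use (11) and integrate the three blocks separately. This gives (a), (b) and (d) with $e^{-mL}\Psi(L_+)$ in place of $\Phi$. It also gives the upper bound in (c) with the same replacement, because for $t<L$, (12) implies
$$\Psi(L_+)-\Psi(L-t)\le \frac{d\,(t+C_0)}{L_+}\,\Psi(L_+).$$
For $t\ge L$, that bound follows from (a).

For a lower bound, use the box
$$[L_--1,L_-]^{I_1}\times[(1-\eta)L,\,L_--1]^{I_2}\times[0,1]^{I_3}\subset Q^- .$$
Equality holds in (11) on this box. By translation invariance of $F_2$ and (12), its measure is at least
$$ce^{-mL}\Psi(\eta L/2)\ge c\,\eta^de^{-mL}\Psi(L_+).$$
Taking $\eta=1/2$ shows that $\Phi\asymp e^{-mL}\Psi(L_+)$. General $\eta$ gives the rest of (c). $\square$

**Assumption 1** (full rank). There are distinct documents $i_1,\dots,i_K$ with $k\in S_{i_k}$ for every $k$.

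Under this assumption, the corresponding minor of $\Theta$ is a nonzero polynomial on the product of the faces. Thus $\Theta$ has rank $K$ almost surely.

**Theorem 3.1.** *Consider the model of Section 1.2, with $\alpha\in(0,1]$ and fixed supports $S_1,\dots,S_M$ satisfying Assumption 1. Let $N\to\infty$. Each topic $j$ falls into exactly one of the following cases, where all limits are in probability.*

*(i) If $j$ lies in no $J_k^+$, then $\Pi(\varepsilon_j\ge t_NN^{-1/2})\to0$ for every $t_N\to\infty$.*

*(ii) If $j$ lies in some $J_k^+$ but in no $J_k^-$, then topic $j$ is recovered. However, for every $\eta>0$, the mass $\Pi(\varepsilon_j\ge N^{-\eta})$ stays bounded away from zero in probability.*

*(iii) If $j$ lies in some $J_k^-$, then $\Pi(\varepsilon_j\le r_N)\to0$ for every $r_N\to0$. In particular, topic $j$ is not recovered.*

*Consequently, all topics are recovered if and only if*
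$$(1-\alpha)\,|\mathcal N_k(J)|\ge|J|\qquad\text{for all }k\text{ and all nonempty }J\subset[K]\setminus\{k\}. \tag{13}$$
*They are all recovered at rate $N^{-1/2}$ if and only if every inequality in (13) is strict.*

*Proof.* The probability of (1) tends to one as $\kappa\to0$, so it suffices to argue on (1) for each fixed $\kappa$. By (9), we may ignore matrices that are not regular. Lemmas 3.1 and 3.2(a) show that the normalizing constant of the posterior satisfies
$$\sigma^\nu\prod_k\Phi_k\ \lesssim\ \int\Lambda\,\varpi\,d\beta\ \lesssim\ \sigma^\nu\prod_k\Phi_k .$$

(i) By (6), the event $\varepsilon_j\ge t\sigma$ forces either $\|D\|\ge ct\sigma$ or $z_{jk}\ge\log(1+ct)$ for some $k$. By (7) and Lemma 3.2(b), its posterior mass is $\lesssim e^{-ct^2}+(1+t)^{-c}$.

(ii) For fixed $r$, the event $\varepsilon_j\ge r$ forces either $\|D\|\ge cr$ or $z_{jk}\ge L-\log(C/r)$ for some $k$. By (7) and Lemma 3.2(b) and (c), its mass is $O_P(1/L)$.

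For the second claim, we may assume $\eta\le1/2$. Choose $k$ with $j\in J_k^+\setminus J_k^-$. If $z_{jk}\ge(1-\eta)L$, then (6) gives $\varepsilon_j\ge cN^{-\eta/2}\ge N^{-\eta}$ for large $N$. By (8) and Lemma 3.2(c), this event has mass $\gtrsim\eta^d$.

(iii) Choose $k$ with $j\in J_k^-$. By (6), the event $\varepsilon_j\le r_N$ forces $z_{jk}\le L+\log(\sigma+Cr_N)$. By (7) and Lemma 3.2(d), its mass is $\lesssim(\sigma+r_N)^c$. If topic $j$ were recovered, this mass would tend to one for some slowly decreasing $r_N$.

Finally, $h_k(\emptyset)=0$. Hence $J_k^-$ is empty exactly when $h_k\ge0$, and $J_k^+$ is empty exactly when $h_k$ is positive on all nonempty sets. $\square$

**Remark.** For $\alpha\le1/K$, which includes the common default $\alpha=1/K$, condition (13) is equivalent to
$$|\mathcal N_k(J)|\ge|J|+1 .$$
This asks for only one more document per inequality than is necessary for identifiability when the supports are known.

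To see the necessity, suppose that $|\mathcal N_k(J)|<|J|$. Choose $x\ne0$ supported on $J$ with $\theta_ix=0$ for all $i\in\mathcal N_k(J)$. Add a small multiple of $x$ to column $k$ of the identity to form $X$, and put $A=X\operatorname{diag}(X^{-1}\mathbf 1)$. Then $(\Theta A,A^{-1}\beta^*)$ is a different exact factorization with the same supports.

### 3.2 Convergence

We now let the corpus grow. Suppose that the pairs $(S_i,\theta_i)$ are i.i.d. and independent of $\beta^*$, which has a fixed density. Given $S$, let $\theta$ have a density $g_S$ on $\Delta_S$. We require finite entropy, meaning that $\mathbb E\log_+g_S(\theta)<\infty$.

**Assumption 2** (no nested topics). $\mathbb P(j\in S,\ k\notin S)>0$ for all $j\ne k$.

**Theorem 3.2.** *In this setting, let $\alpha<1$ and let Assumption 2 hold. As $M\to\infty$, for every sequence $N=N_M$ and every $t_M\to\infty$,*
$$\Pi\Big(\max_j\varepsilon_j\ge t_MN^{-1/2}\Big)\to0\qquad\text{in probability}.$$

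*Proof.* Constants here may depend on the law of the documents. The event is empty unless $N\ge t_M^2/2$, so we may assume that $N\to\infty$.

If $\theta v=0$ almost surely, then $v$ vanishes on every support of positive probability, and hence $v=0$. Thus $\mathbb E\,\theta^T\theta\succ0$. It follows that (1) holds with probability arbitrarily close to one for small $\kappa$ and large $M$. Finite entropy gives $\log_+g=O_P(M)$, so Lemma 3.1 applies conditionally on the supports.

By Assumption 2, with probability tending to one, $|\mathcal N_k(\{j\})|\ge cM$ for all $j\ne k$. For large $M$, this implies
$$cM\max_jz_j\le f_k(z)\le M\max_jz_j .$$
Therefore $\mu_k(Q^-)\ge e^{-M}$, and $\mu_k(\max_jz_j\ge l)\le Ce^{-cMl}$ for all $l\ge0$. Combining (6)–(9) gives
$$\Pi\Big(\max_j\varepsilon_j\ge t_M\sigma\Big)\le e^{O_P(M)}\Big[(1+ct_M)^{-cM}+e^{-cMt_M^2}+N^{CM}e^{-cMN}\Big],$$
which tends to zero in probability. $\square$

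**Remark.** No method can dispense with Assumption 2 over this whole class. Suppose that $j\in S$ always implies $k\in S$, and replace $\beta_j^*$ by $\beta_j^*+s(\beta_j^*-\beta_k^*)$ for small $s>0$. The same documents are mixtures of the new topics, with the same supports.

## 4 Performance Comparison

Take $K=3$, with $n$ documents on each edge of the topic triangle. Then $h_k(J)=(1-\alpha)n-|J|$ for nonempty $J$. By Theorem 3.1, all topics are recovered at rate $N^{-1/2}$ if $\alpha<1-2/n$, and more slowly than every power if $\alpha=1-2/n$. None is recovered if $1-2/n<\alpha\le1$. The positions of the documents along the edges play no role.

Volume minimization does depend on these positions, even when it is given the exact distributions $p_i$.

| Documents on each edge | Minimum volume | LDA posterior, $\alpha=0.1$ |
|---|---|---|
| Three, all near the midpoint | Wrong triangle | All topics recovered at rate $N^{-1/2}$ |
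| Two, one near each endpoint | True triangle | No topic recovered |

In the first row, a slight enlargement of the medial triangle encloses the documents and has about a quarter of the true area. In the second row, the proportions are sufficiently scattered. For such proportions and topics of rank $K$, the true simplex is the unique enclosing simplex of minimum volume (Chen et al., 2023, Theorem 1).

### 4.1 Random supports

For random supports, LDA needs, to first order, only as many long documents as it takes for every topic to appear.

**Proposition 4.1.** *Fix $\alpha<1$, an integer $s\ge1$ and $\epsilon>0$. Let the supports be independent uniform $s$-subsets of $[K]$, with $M\ge(1+\epsilon)K\log K/s$. With probability tending to one as $K\to\infty$, Assumption 1 holds and every inequality in (13) is strict.*

For each such pattern, Theorem 3.1 gives recovery as $N\to\infty$. With $(1-\epsilon)K\log K/s$ documents, the usual coupon collector argument shows that some topic is absent with probability tending to one.

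### 4.2 Nested topics

One might expect Assumption 2 to be unnecessary when the documents fill the whole simplex, since the true simplex is then the unique smallest one enclosing them. The next result shows otherwise.

**Proposition 4.2.** *Let $K=V=3$, and fix $\alpha,\lambda\in(0,1)$. Independently for each document, let $\theta=e_1$ with probability $\lambda$, and let $\theta\sim\mathrm{Dir}(\alpha,\alpha,\alpha)$ otherwise. There are $r>0$ and a nonempty open set of positive topic matrices of rank three such that, for every $\beta^*$ in this set,*
$$\Pi\Big(\max_j\varepsilon_j\le r\Big)\to0\qquad\text{in probability}$$
*as $M,N\to\infty$ with $\log N=o(M)$.*

Here LDA is exactly correct except for a fraction $\lambda$ of single-topic documents. The topic triangles in our construction are thin, by an amount depending on $\alpha$ and $\lambda$. Both propositions are proved in the appendix.

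## 5 Discussion

Jang and Hero (2019) proposed that LDA solves a geometric problem about documents on the faces of a simplex. For $\alpha<1$ and long documents, we have shown that its leading objective is the number of nonzero topic proportions. For a fixed corpus of full rank with generic topics and proportions, the posterior succeeds exactly when the weighted Hall condition (13) holds.

Our results assume exact zeros, a known number of topics and a fixed symmetric prior. Their constants depend on $K$, $V$ and the conditioning of the problem, so they do not say how long a real document must be. They concern the exact posterior and give no mixing time for a sampler. Natural next questions are the effect of estimating $\alpha$, and a full description of the nested case as $M\to\infty$.

## A Analysis of the Examples

### A.1 Proof of Proposition 4.1

Both conclusions are preserved when documents are added, so take $M=\lceil(1+\epsilon)K\log K/s\rceil$. The probability that some two topics share three documents is at most $K^2M^3(s/K)^6$, which tends to zero.

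Let $n(J)$ be the number of documents whose support meets $J$. If no two topics share three documents, then $|\mathcal N_k(J)|\ge n(J)-2|J|$. It therefore suffices to show that
$$n(J)>(2+1/\tau)|J|\qquad\text{for all nonempty }J\subset[K]. \tag{14}$$
Assumption 1 then also follows, by Hall's marriage theorem.

For $|J|=j$, the count $n(J)$ is binomial with mean
$$m_j\ge M(1-e^{-sj/K})\ge c\,j\log K,$$
where $c$ does not depend on $K$. By the Chernoff bound, (14) fails for a given $J$ with probability at most $e^{-(1-o(1))m_j}$, uniformly in $j$.

Choose $\eta>0$ so small that $m_j\ge(1+\epsilon/2)j\log K$ for $j\le\eta K$. For large $K$, the total failure probability is at most
$$\sum_{1\le j\le\eta K}K^jK^{-(1+\epsilon/3)j}+2^Ke^{-c\eta K(\log K)/2},$$
which tends to zero. $\square$

### A.2 Proof of Proposition 4.2

Let $b=(\frac13,\frac13,\frac13)$. Let $v,v'$ be orthogonal vectors of length $1/10$ whose coordinates sum to zero. For small $\delta>0$, let $\mathcal U$ be the set of stochastic matrices whose rows lie within $\delta/1000$ of
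$$b,\qquad b+v+\delta v',\qquad b+2v,$$
respectively. Put $r=\delta/2000$, and take any $\beta^*$ whose rows lie at distance less than $r$ from these points. If $\max_j\varepsilon_j(\beta)\le r$, then a row permutation of $\beta$ lies in $\mathcal U$. It suffices to show that $\Pi(\mathcal U)\to0$.

In this proof, constants do not depend on $\delta$, and $N$ is large in terms of $\delta$. All entries of $\beta^*$ exceed $1/10$, so (3), (4) and the moment bound on $T_i$ hold with such constants. Let $M_1$ be the number of documents with $\theta=e_1$, and let $M_2=M-M_1$.

For $\beta\in\mathcal U$, put $y=\beta_2-(\beta_1+\beta_3)/2$. Then
$$u\beta=\beta_1+(u_3+u_2/2)(\beta_3-\beta_1)+u_2\,y, \tag{15}$$
and the vectors $\beta_3-\beta_1$ and $y/\delta$ form a uniformly well-conditioned basis of the plane. By (3), document $i$ contributes at most $e^{2T_i}\phi(\theta_i,\beta)$ to $\Lambda(\beta)$, where
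$$\phi(\theta,\beta)=\int_\Delta e^{-N\|u\beta-\theta\beta^*\|^2/4}\,\pi(u)\,du .$$

*Upper bound for single-topic documents.* Let $\beta\in\mathcal U$. The region $u_1\le1/2$ contributes at most $e^{-cN}$ to $\phi(e_1,\beta)$. On the remaining region, divide the $(u_2,u_3)$ quadrant into cells of side $\sigma$. Cell $(m,n)$ has $\pi$-mass at most
$$C\sigma^{2\alpha}(1+m)^{-\tau}(1+n)^{-\tau}.$$

By (15), the preimage under $u\mapsto u\beta$ of a square of side $\sigma$ meets $O(1/\delta)$ cells, with $O(1)$ of them in each row and each column. Put $\rho=\min(\alpha,\tau)/2$. By the Cauchy–Schwarz inequality, the mass of this preimage is at most
$$C\sigma^{2\alpha}\sum_{m\le C/\delta}(1+m)^{-2\tau}\le C\sigma^{2\alpha}\sum_{m\le C/\delta}(1+m)^{-\tau-\rho}\le C\sigma^{2\alpha}\delta^{\rho-\alpha}.$$
Summing the Gaussian weights over a tiling by such squares gives
$$\phi(e_1,\beta)\le C\sigma^{2\alpha}\delta^{\rho-\alpha}.$$

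*Upper bound for the other documents.* The map $\theta\mapsto\theta\beta^*$ has Jacobian of order $\delta$. Hence $\int_\Delta\phi(\theta,\beta)\,d\theta\le C\sigma^2/\delta$ for every $\beta$. Conditionally on which documents have $\theta=e_1$,
$$\mathbb E\int\prod_{i:\,\theta_i\ne e_1}\frac{\phi(\theta_i,\beta)}{\pi(\theta_i)}\,\varpi(\beta)\,d\beta\le(C\sigma^2/\delta)^{M_2}.$$
With probability tending to one, both $\sum_iT_i$ and $\sum_{\theta_i\ne e_1}\log\pi(\theta_i)$ are at most $CM$. Markov's inequality then gives, with probability tending to one,
$$\int_{\mathcal U}\Lambda\,\varpi\,d\beta\le C^M\big(\sigma^{2\alpha}\delta^{\rho-\alpha}\big)^{M_1}\big(\sigma^2/\delta\big)^{M_2}. \tag{16}$$

*Lower bound at a wrong triangle.* Obtain $\beta'$ from $\beta^*$ by replacing its second row with $2\beta_2^*-\beta_3^*$. This row is positive and lies within $C\delta$ of $\beta_1^*$. A document with proportions $\theta$ has coordinates
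$$\bar u=(\theta_1,\ \theta_2/2,\ \theta_3+\theta_2/2)$$
with respect to $\beta'$, where the subscripts now denote coordinates.

Let $\|\beta-\beta'\|\le\sigma$. If $\bar u_1\ge2\sigma/\delta$, the box
$$u_2\in\bar u_2+[0,\sigma/\delta],\qquad u_3\in\bar u_3+[0,\sigma]$$
lies in $\Delta$, and $\|u\beta-\theta\beta^*\|\le C\sigma$ on it. Its $\pi$-mass is at least $c\sigma^{2\alpha}\delta^{-\alpha}$ when $\theta=e_1$, and at least $c\sigma^2/\delta$ otherwise.

Only $o_P(M)$ documents have $\bar u_1<2\sigma/\delta$. For these we use the set $(1-\sigma)\bar u+\sigma\Delta$, whose mass is at least $c\sigma^2$. The ball $\|\beta-\beta'\|\le\sigma$ has prior mass at least $c\sigma^6$. By (4), with probability tending to one,
$$\int\Lambda\,\varpi\,d\beta\ge c^M\sigma^6\,\delta^{o_P(M)}\big(\sigma^{2\alpha}\delta^{-\alpha}\big)^{M_1}\big(\sigma^2/\delta\big)^{M_2}. \tag{17}$$

Divide (16) by (17) and use $M_1/M\to\lambda$. With probability tending to one,
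$$\Pi(\mathcal U)\le N^3\big(C\delta^{\rho\lambda/2}\big)^M .$$
Fix $\delta$ so small that $C\delta^{\rho\lambda/2}\le1/2$. The right side then tends to zero, because $\log N=o(M)$. $\square$
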